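# Gauss–Seidel and deflated iterations for absolute value equations with an irreducible singular comparison M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the absolute value equation $Ax-|x|=b$ when all $a_{ii}>1$, the comparison matrix of $A-I$ is an irreducible singular M-matrix, and a solution exists. The generalized Gauss–Seidel iteration is known to converge if a solution has a negative component. We prove that it converges linearly from every initial vector, except precisely when there is a strictly positive solution and the signed graph of $A$ satisfies an explicit cycle condition. In that case, averages of a fixed number of consecutive iterates converge linearly. We also give a deflated iteration, with $O(n^2)$ operations per step after a setup stage, that converges without this exception. Its convergence factor is at most $\sqrt{(1+\tau)/2}$, where $\tau<1$ depends only on the comparison matrix and a damping parameter. When $A-I$ is singular, the factor is at most $\tau$.

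*Keywords:* Absolute value equation, H-matrix, Generalized Gauss–Seidel iteration, Deflation, Linear convergence
*2020 MSC:* 65F10, 65H10, 90C33

## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Write $A=D-E-F$, with $D$ diagonal, $E$ strictly lower triangular and $F$ strictly upper triangular. The generalized Gauss–Seidel iteration (GGS) of Edalatpour, Hezari and Salkuyeh [5] is

$$(D-E)x^{(k)}-|x^{(k)}|=Fx^{(k-1)}+b,\qquad k=1,2,\ldots. \tag{2}$$

Suppose that all $a_{ii}>1$, and let $\langle A\rangle=D-|E|-|F|$. The analysis in [5] treats the case where $\langle A\rangle-I$ is a nonsingular M-matrix. For an irreducible singular M-matrix, Guo [9, Theorem 9] proved global linear convergence provided that (1) has a solution with a negative component. He also observed that GGS can need more than $10^4$ steps when $A-I$ is singular, and asked for a more efficient method with guaranteed convergence.

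Related results need additional structure or concern other kinds of methods. The theory of Luo and Tseng [13] for splitting methods applies to symmetric semidefinite complementarity problems. The generalized Newton method has finite termination results when $A-I$ is an M-matrix [8], but can break down for other sign patterns [9]. Strongly polynomial pivoting methods for related complementarity problems are given in [1].

We improve Guo's theorem in two ways. First, Theorem 6 replaces its hypothesis on the solution by a necessary and sufficient condition. For singular $A-I$ and no positive solution, Theorem 7 gives the exact worst-case asymptotic rate. Second, Theorem 9 answers Guo's question by an iteration that converges for every solvable equation in this class. The bound on its convergence factor does not depend on $b$, on the signs of the off-diagonal entries, or on the scaling of $A-I$. On a class of dense problems, it needs $O(1)$ steps per digit while GGS can need $\Omega(n^2)$.

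## 2. Preliminaries

Inequalities and absolute values are entrywise. For a vector or matrix $X$, put $X^+=\max(X,0)$ and $X^-=\max(-X,0)$. Thus $Ax-|x|=(A-I)x-2x^-$. We write $\|\cdot\|$ for the 2-norm, $\rho(\cdot)$ for the spectral radius, $\sigma_2(\cdot)$ for the second largest singular value, and $\mathbf 1$ for the vector of ones. Linear convergence means that the error is $O(\theta^k)$ for some $\theta<1$. Standard Perron–Frobenius theory [3] is used freely.

As in [9], $H_s^+$ is the set of real matrices with positive diagonal whose comparison matrix is an irreducible singular M-matrix. **We assume throughout that $A-I\in H_s^+$**, so that $n\ge2$, and we put $M=\langle A\rangle-I$.

**Lemma 1.** ([3, Theorem 6.4.16]) *There are vectors $u,v>0$ with $Mu=0$ and $v^TM=0$, and $u$ spans the null space of $M$.*

If $Mz\le0$, multiplication by $v^T$ shows that $Mz=0$. Hence $z$ is a multiple of $u$.

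**Theorem 2.** ([9, Theorems 7, 9, 12, 14 and Lemma 11])

1. *The AVE (1) has no solution if and only if $A=\langle A\rangle$ and $v^Tb>0$.*
2. *A solution with a negative component is the only solution, and GGS converges linearly to it from every $x^{(0)}$.*
3. *$A-I$ is singular if and only if $A=\Delta\langle A\rangle\Delta$ for some $\Delta=\operatorname{diag}(\delta_i)$ with $\delta_i=\pm1$.*

**Lemma 3.** (Lins [12, Theorem 4.2]) *Let $f:\mathbb R^n\to\mathbb R^n$ be piecewise affine and nonexpansive in some norm. If $f^k(x)$ converges to a fixed point of $f$, then it converges linearly.*

Let $T$ be the piecewise affine map $x^{(k-1)}\mapsto x^{(k)}$ defined by (2), and let

$$G=(D-I-E)^{-1}F.$$

From (2), $(D-I)|Tx-Tx'|\le |E||Tx-Tx'|+|F||x-x'|$. Therefore

$$|Tx-Tx'|\le (D-I-|E|)^{-1}|F|\,|x-x'|.$$

The nonnegative matrix on the right fixes $u$ and dominates $|G|$. So both $T$ and $G$ are nonexpansive in the norm $\max_i|x_i|/u_i$.

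The graph of $A$ has an arc $i\to j$ whenever $i\ne j$ and $a_{ij}\ne0$. Give this arc the sign $s_{ij}=-\operatorname{sign}a_{ij}$, and the weight $w_{ij}=1$ if $i<j$ and $w_{ij}=0$ otherwise. For a directed cycle $C$, let $s(C)$ be the product of its signs and $w(C)\ge1$ the sum of its weights. Put $h=\gcd_C w(C)$.

The following lemma on the linear iteration is essentially known; see Schneider [15] for M-matrices and [17] for general H-matrices. We prove it in the form needed here.

**Lemma 4.** *A number $\lambda$ with $|\lambda|=1$ is an eigenvalue of $G$ if and only if $\lambda^{w(C)}=s(C)$ for every cycle $C$. In that case $\lambda^h=\pm1$.*

*Proof.* The equation $G\xi=\lambda\xi$ is equivalent to

$$(D-I)\xi=(E+\lambda^{-1}F)\xi. \tag{3}$$

It implies $M|\xi|\le0$. So a nonzero solution can be scaled to have $\xi_i=\zeta_iu_i$ with $|\zeta_i|=1$. Row $i$ of (3) then expresses $\zeta_i$ as a convex combination, with positive weights, of the unimodular numbers $s_{ij}\lambda^{-w_{ij}}\zeta_j$. Hence $\zeta_i=s_{ij}\lambda^{-w_{ij}}\zeta_j$ on every arc. Multiplying along a cycle gives the stated condition.

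Conversely, the condition makes the product of the numbers $s_{ij}\lambda^{-w_{ij}}$ equal to 1 on every closed walk. By irreducibility, their product $\zeta_i$ along a walk from $i$ to 1 does not depend on the walk. Then $\xi_i=\zeta_iu_i$ solves (3).

Finally, $\lambda^{2w(C)}=1$ for all $C$ gives $\lambda^{2h}=1$. □

We call $A$ *resonant* if one of the following holds:

- $h>1$ and $s(C)=1$ for every cycle $C$;
- $s(C)=(-1)^{w(C)/h}$ for every cycle $C$.

By Lemma 4, $A$ is resonant exactly when $G$ has a unimodular eigenvalue other than 1.

## 3. GGS for AVEs associated with H-matrices

We first treat equations without a positive solution. A zero component of a solution strengthens the damping only for errors of one sign. We therefore follow the positive and negative parts of the error separately, using the familiar doubling of a signed matrix (see, for example, [7]). For a vector $z$ and a square matrix $X$, put

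$$\widehat z=\begin{bmatrix}z^+\\ z^-\end{bmatrix},\qquad \widehat X=\begin{bmatrix}X^+&X^-\\ X^-&X^+\end{bmatrix}.$$

Then $\widehat{Xz}\le\widehat X\widehat z$ and $\widehat{y+z}\le\widehat y+\widehat z$. Given a solution $x^*$, define diagonal matrices by

$$(S_+)_{ii}=\begin{cases}1,&x_i^*\ge0,\\-1,&x_i^*<0,\end{cases}\qquad (S_-)_{ii}=\begin{cases}1,&x_i^*>0,\\-1,&x_i^*\le0,\end{cases}$$

and let

$$\Lambda=\operatorname{diag}(D-S_+,\,D-S_-),\qquad \mathcal G=(\Lambda-\widehat E)^{-1}\widehat F.$$

Since $\Lambda^{-1}\widehat E$ is nonnegative and nilpotent, $(\Lambda-\widehat E)^{-1}$ and $\mathcal G$ are nonnegative.

**Theorem 5.** *Suppose $A-I\in H_s^+$, and that (1) has a solution $x^*$ but no positive solution. Then $x^*$ is the only solution, and for every $x^{(0)}$ the GGS iterates satisfy*

$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\rho(\mathcal G)<1. \tag{4}$$

*Proof.* We first show that $\rho(\mathcal G)<1$. The positive vector $\bar u=(u^T,u^T)^T$ satisfies $(\Lambda-\widehat E-\widehat F)\bar u\ge0$. Hence $\mathcal G\bar u\le\bar u$ and $\rho(\mathcal G)\le1$.

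If $\rho(\mathcal G)=1$, there are $y,z\ge0$, not both zero, with

$$(\Lambda-\widehat E-\widehat F)\begin{bmatrix}y\\z\end{bmatrix}=0. \tag{5}$$

Adding the two block rows gives $M(y+z)+(I-S_+)y+(I-S_-)z=0$. The last two terms are nonnegative, so multiplication by $v^T$ yields

$$(I-S_+)y=(I-S_-)z=0. \tag{6}$$

Thus $M(y+z)=0$, and so $y+z>0$. By (6), $x_i^*<0$ would force $y_i=z_i=0$. Hence $x^*\ge0$. Also by (6), $x_i^*=0$ implies $z_i=0<y_i$.

Subtracting the block rows of (5) and using (6), we get $(A-I)(y-z)=0$. For small $\varepsilon>0$, the vector $x^*+\varepsilon(y-z)$ is therefore a positive solution of (1). This contradicts the hypothesis.

Now put $e^{(k)}=x^{(k)}-x^*$ and $g^{(k)}=De^{(k)}-|x^{(k)}|+|x^*|$. By (2),

$$g^{(k)}=Ee^{(k)}+Fe^{(k-1)}.$$

The numbers $g_i^{(k)}$ and $e_i^{(k)}$ have the same sign, and $|g_i^{(k)}|\ge(a_{ii}-1)|e_i^{(k)}|$. If $x_i^{(k)}$ and $x_i^*$ are both nonpositive, then $|g_i^{(k)}|=(a_{ii}+1)|e_i^{(k)}|$. This equality applies whenever $x_i^*\le0$ and $e_i^{(k)}<0$. By Theorem 2, it also applies for all large $k$ whenever $x_i^*<0$. For all large $k$ we thus have

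$$\Lambda\widehat{e^{(k)}}\le\widehat{g^{(k)}}\le\widehat E\,\widehat{e^{(k)}}+\widehat F\,\widehat{e^{(k-1)}},$$

so $\widehat{e^{(k)}}\le\mathcal G\,\widehat{e^{(k-1)}}$. This proves (4). Every solution is a fixed point of $T$, so uniqueness follows. □

The bound (4) is never worse than the bound $\rho((D-S_+-|E|)^{-1}|F|)$ in [9, Theorem 10]. Indeed, replacing $S_-$ by $S_+$ can only increase the entries of $\mathcal G$. It produces a nonnegative matrix $\left[\begin{smallmatrix}X&Y\\Y&X\end{smallmatrix}\right]$ with $X+Y=(D-S_+-|E|)^{-1}|F|$, whose spectral radius is $\rho(X+Y)$.

We can now decide convergence in all cases.

**Theorem 6.** *Suppose $A-I\in H_s^+$ and that (1) is solvable.*

1. *GGS converges for every $x^{(0)}$ if and only if $A$ is not resonant or (1) has no positive solution. In that case each GGS sequence converges linearly to a solution.*
2. *In all cases and for every $x^{(0)}$, the averages $\frac1{2h}\sum_{j=0}^{2h-1}x^{(k+j)}$ converge linearly to a solution.*

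*Proof.* By Theorem 5, we may assume that there is a solution $x^*>0$. With $e^{(k)}=x^{(k)}-x^*$, we have

$$(D-I)e^{(k)}-2(x^{(k)})^-=Ee^{(k)}+Fe^{(k-1)}. \tag{7}$$

If $x_i^{(k)}<0$, then $e_i^{(k)}<0$. So there is no cancellation on the left of (7), and

$$(D-I)|e^{(k)}|+2(x^{(k)})^-\le|E||e^{(k)}|+|F||e^{(k-1)}|.$$

Multiplying by $v^T$ and using $v^T(D-I-|E|)=v^T|F|$, we obtain

$$v^T|F||e^{(k)}|+2v^T(x^{(k)})^-\le v^T|F||e^{(k-1)}|.$$

Hence $\sum_k\|(x^{(k)})^-\|<\infty$. Put $d^{(k)}=2(D-I-E)^{-1}(x^{(k)})^-$. Then (7) gives

$$e^{(k)}=G^ke^{(0)}+\sum_{j=1}^kG^{k-j}d^{(j)},\qquad \sum_j\|d^{(j)}\|<\infty. \tag{8}$$

Let $p=2h$ if $A$ is resonant, and $p=1$ otherwise. The powers of $G$ are bounded, so its unimodular eigenvalues are semisimple. By Lemma 4 they satisfy $\lambda^p=1$. Therefore $G^{pm}$ converges as $m\to\infty$.

For $k=pm$, each term in (8) now has a limit as $m\to\infty$. By dominated convergence, $x^{(pm)}$ tends to some $z$, and $T^pz=z$ by continuity. Lemma 3, applied to $T^p$, shows that this convergence is linear.

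Put $z^{(k)}=T^kz$. Since $T$ is nonexpansive, $x^{(k)}-z^{(k)}\to0$ linearly. The sequence $z^{(k)}$ is $p$-periodic, and it is nonnegative because $(x^{(k)})^-\to0$. Consequently

$$(D-I-E)z^{(k)}=Fz^{(k-1)}+b.$$

Its mean $\bar z$ over a period satisfies $\bar z\ge0$ and $(A-I)\bar z=b$, so $\bar z$ solves (1). This proves part 2. When $p=1$, it also proves linear convergence of GGS itself.

It remains to show that convergence can fail if $A$ is resonant. Take $G\xi=\lambda\xi$ with $|\lambda|=1$, $\lambda\ne1$ and $\operatorname{Re}\xi\ne0$. For small $\varepsilon>0$, all the vectors

$$x^{(k)}=x^*+\varepsilon\operatorname{Re}(\lambda^k\xi)$$

are positive, and so they satisfy (2). This sequence is periodic with mean $x^*$, and $x^{(0)}\ne x^*$. Hence it does not converge. □

In particular, if $a_{ij}a_{ji}>0$ for a single pair $i\ne j$, then GGS converges linearly whenever (1) is solvable. The cycle $i\to j\to i$ has $w=s=1$, which excludes resonance.

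**Example 1.** The matrix

$$A=\begin{bmatrix}2&1\\-1&2\end{bmatrix}$$

is resonant, and a positive solution exists exactly when $b_1>|b_2|$. So GGS converges for every initial vector if and only if $b_1\le|b_2|$. For $b=(2,0)^T$ and $x^{(0)}=0$, the iterates alternate between $0$ and $(2,2)^T$. Their mean is the solution.

The next result accounts for the slow convergence reported in [9]. The lower bound uses a logarithmic argument in the style of Friedland and Karlin [6].

**Theorem 7.** *Under the assumptions of Theorem 5, suppose that $A-I$ is singular. Then the first inequality in (4) is an equality for some $x^{(0)}$, and*

$$\rho(\mathcal G)\ge\exp\Bigl(-\frac{2\sum_{i:\,x_i^*\le0}u_iv_i}{v^T|F|u}\Bigr). \tag{9}$$

*Proof.* Write $A=\Delta\langle A\rangle\Delta$. Let $S_\Delta$ be the diagonal matrix that agrees with $S_+$ where $\delta_i=1$ and with $S_-$ where $\delta_i=-1$. Put $G_\Delta=(D-S_\Delta-|E|)^{-1}|F|$.

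Since $s_{ij}=\delta_i\delta_j$, the matrices $\widehat E$ and $\widehat F$ do not connect the index set $\{i:\delta_i=1\}\cup\{n+i:\delta_i=-1\}$ with its complement. On each of these sets they act as $|E|$ and $|F|$. Thus $\mathcal G$ is permutation similar to $G_\Delta\oplus G_{-\Delta}$. Replacing $\Delta$ by $-\Delta$ if necessary, we may assume $\rho(G_\Delta)=\rho(\mathcal G)=:\rho$.

Take a nonzero $z\ge0$ with $G_\Delta z=\rho z$. For small $t\ge0$ we have $|x^*+t\Delta z|=|x^*|+tS_\Delta\Delta z$. Hence $x^{(k)}=x^*+\varepsilon\rho^k\Delta z$ satisfies (2) for small $\varepsilon>0$. This proves the first claim.

For $\mu>\rho$, the matrix $D-S_\Delta-|E|-\mu^{-1}|F|$ equals $(D-S_\Delta-|E|)(I-\mu^{-1}G_\Delta)$ and so has a nonnegative inverse. Applying this inverse to $\mathbf 1$ gives $y>0$ with

$$(D-S_\Delta)y\ge(|E|+\mu^{-1}|F|)y.$$

Put $c_{ij}=v_i|a_{ij}|u_j$ for $i\ne j$, and $\eta_i=y_i/u_i$. The $i$th row sum and the $i$th column sum of $(c_{ij})$ both equal $(a_{ii}-1)u_iv_i$. Multiply row $i$ of the last inequality by $u_iv_i/y_i$, sum over $i$, and use $t\ge1+\ln t$. With sums over the arcs, we get

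$$\sum c_{ij}+2\sum_{i:\,x_i^*\le0}u_iv_i\ \ge\ \sum c_{ij}\,\mu^{-w_{ij}}\frac{\eta_j}{\eta_i}\ \ge\ \sum c_{ij}+v^T|F|u\,\ln\frac1\mu .$$

The terms $\ln\eta_j-\ln\eta_i$ have cancelled because the row and column sums agree. Letting $\mu\downarrow\rho$ gives (9). □

## 4. A deflated iteration for AVEs associated with H-matrices

We now treat one direction implicitly. Handling dominant modes separately is an established idea; see Shroff and Keller [16], Bertsekas [4] and Lee et al. [10]. We show that for (1) a single fixed direction suffices, globally and for all $b$.

Fix $0<\omega<1$ and define

$$W=\operatorname{diag}\Bigl(\sqrt{(a_{ii}-1)v_i/u_i}\Bigr),\qquad J=W\bigl(I-\omega(D-I)^{-1}(A-I)\bigr)W^{-1},$$

$$K=2\omega(D-I)^{-1},\qquad c=\omega W(D-I)^{-1}b.$$

With $y=Wx$, the scaled residual of (1) is

$$r(y):=y-Ky^--Jy-c=\omega W(D-I)^{-1}(Ax-|x|-b).$$

The map $y\mapsto y-Ky^-$ has the inverse $R$ given by $R(z)_i=\max\{z_i,\ z_i/(1+K_{ii})\}$. Thus (1) is equivalent to

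$$y=R(Jy+c). \tag{10}$$

The map $R$ is nonexpansive in the 2-norm, and both $R$ and $I-R$ act componentwise by nondecreasing functions.

Let $\phi=Wu/\|Wu\|$. Since $|J|=W(I-\omega(D-I)^{-1}M)W^{-1}$ and $Wu=W^{-1}(D-I)v$, we have

$$|J|\phi=|J|^T\phi=\phi,\qquad \phi>0. \tag{11}$$

So the Perron root of $|J|^T|J|$ is 1, and $\|J\|\le\|\,|J|\,\|=1$. Put

$$\sigma=\sigma_2(J),\qquad \tau=\sigma_2(|J|).$$

The matrix $|J|^T|J|\ge(1-\omega)|J|$ is irreducible, so its Perron root is simple and $\tau<1$. The matrix $|J|$, and hence $\tau$, depends only on $M$ and $\omega$. It is unchanged by positive row and column scalings of $M$.

The next lemma bounds $\sigma$ for every choice of signs. The normalization in its proof is the one behind Lewis's change of density [11].

**Lemma 8.** *Every real square matrix $J$ of order $n\ge2$ with property (11) satisfies*

$$2\sigma_2(J)^2\le1+\sigma_2(|J|).$$

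*Proof.* Let $N=\left[\begin{smallmatrix}0&J\\J^T&0\end{smallmatrix}\right]$ and $\psi=(\phi^T,\phi^T)^T$. The second largest eigenvalues of $N$ and $|N|$ are $\sigma=\sigma_2(J)$ and $\tau=\sigma_2(|J|)$. The largest eigenvalue of $|N|$ is 1, with eigenvector $\psi$.

Let the columns of $V\in\mathbb R^{2n\times2}$ be orthonormal eigenvectors for the two largest eigenvalues of $N$, and let $V_j$ be the rows of $V$. The function $X\mapsto\sum_j\psi_j\|V_jX\|$ is a norm on $\mathbb R^{2\times2}$. It therefore has a minimizer $X$ on the closed set $\det X=1$. Write $V_jX=r_j(\cos\theta_j,\sin\theta_j)$ with $r_j\ge0$.

For $Y=\left[\begin{smallmatrix}\alpha&\beta\\\beta&-\alpha\end{smallmatrix}\right]$ we have $\det(Xe^{tY})=1$. Differentiate $\sum_j\psi_j\|V_jXe^{tY}\|$ at $t=0$, noting that zero rows contribute nothing. This gives

$$\sum_j\psi_jr_j(\alpha\cos2\theta_j+\beta\sin2\theta_j)=0\qquad\text{for all }\alpha,\beta.$$

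So the complex vector $\zeta$ with $\zeta_j=r_je^{2\mathrm i\theta_j}$ is orthogonal to $\psi$.

Rescale $X$ so that $\sum_jr_j^2=1$, and put

$$m_0=\sum_{j,l}|N_{jl}|r_jr_l\le1,\qquad m_2=\sum_{j,l}|N_{jl}|r_jr_l\cos^2(\theta_j-\theta_l).$$

The columns $f,g$ of $VX$ lie in the range of $V$, and $\|f\|^2+\|g\|^2=1$. By the Cauchy–Schwarz inequality,

$$\sigma\le f^TNf+g^TNg=\sum_{j,l}N_{jl}r_jr_l\cos(\theta_j-\theta_l)\le\sqrt{m_0m_2}\le\sqrt{m_2}.$$

Since $\zeta$ is a unit vector orthogonal to $\psi$,

$$\tau\ge\zeta^*|N|\zeta=2m_2-m_0\ge2\sigma^2-1. \qquad\Box$$

The lemma is sharp for every $n$. Let $P_-$ be the cyclic shift matrix with one entry negated, and take $A=2I-P_-$ and $\omega=1/2$. Then $J=(I+P_-)/2$, $\sigma=\cos\frac{\pi}{2n}$ and $\tau=\cos\frac\pi n$.

Let $q$ be a unit right singular vector for the largest singular value of $J$, and put $Q=I-qq^T$. The *deflated iteration* is

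$$z^{(k)}=JQy^{(k-1)}+c,\qquad y^{(k)}=R(z^{(k)}+t_kJq), \tag{12}$$

where $t_k$ is the root of least modulus of

$$f(t,z^{(k)})=0,\qquad f(t,z):=t-q^TR(z+tJq). \tag{13}$$

The function $f(\cdot,z)$ is nondecreasing and piecewise linear, with at most $n$ explicitly known breakpoints. So (13) is solved exactly in $O(n\log n)$ operations by sorting, as for the rank-one proximal maps in [2]. With $Jq$ stored, the rest of a step is one product with $A$ and $O(n)$ further operations.

**Theorem 9.** *Suppose $A-I\in H_s^+$, that (1) is solvable, and that $0<\omega<1$. Then*

$$\sigma\le\sqrt{(1+\tau)/2}<1,$$

*and $\sigma=\tau$ if $A-I$ is singular. For every $y^{(0)}$ the iteration (12) is well defined, and for all $k\ge1$,*

$$\|r(y^{(k+1)})\|\le\sigma\|r(y^{(k)})\|,\qquad \|y^{(k)}-y^*\|\le L\sigma^k\|y^{(0)}-y^*\|. \tag{14}$$

*Here $y^*$ is a solution of (10) of least norm. One can take $L=1+1/\min_i\phi_i$ if $A-I$ is singular, and $L=1/(1-\|J\|)$ otherwise.*

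*Proof.* The bound on $\sigma$ is Lemma 8. If $A-I$ is singular, then $J=\Delta|J|\Delta$, so $\sigma=\tau$.

Fix a solution $\bar y$ of (10). Put $\bar z=JQ\bar y+c$ and $Z=\{JQy+c:y\in\mathbb R^n\}$. Then $f(q^T\bar y,\bar z)=0$. We claim that $f(\cdot,z)$ has a unique root $t(z)$ of least modulus for each $z\in Z$, and that $\Psi(z)=R(z+t(z)Jq)$ satisfies

$$\|\Psi(z)-\Psi(z')\|\le L\|z-z'\|,\qquad z,z'\in Z. \tag{15}$$

Suppose first that $A-I$ is nonsingular. Write $J=(1-\omega)I+\omega J_1$, where $J_1$ is the matrix obtained with $\omega=1$. It also satisfies (11), so $\|J_1\|\le1$. If $\|Jq\|=1$, strict convexity of the norm gives $J_1q=q$. Then $(A-I)W^{-1}q=0$, which is impossible. So $\|J\|<1$, and (13) has a unique root by the contraction principle. Since $t(z)=q^T\Psi(z)$,

$$\|\Psi(z)-\Psi(z')\|\le\|z-z'\|+\|J\|\,\|\Psi(z)-\Psi(z')\|,$$

which gives (15).

Suppose next that $A-I$ is singular. As $\tau<1$, we have $q=\pm\Delta\phi$ and $Jq=J^Tq=q$. For $z\in Z$ it follows that $q^Tz=q^Tc$, and so

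$$f(t,z)=q^T(I-R)(z+tq)-q^Tc.$$

The $i$th term of the first inner product is a nondecreasing function of $t+z_i/q_i$. With $\eta=\max_i|z_i-z_i'|/\phi_i$, we therefore have

$$f(t-\eta,z)\le f(t,z')\le f(t+\eta,z),\qquad z,z'\in Z.$$

Thus every root for $z'$ lies within $\eta$ of a root for $z$, and conversely. Taking $z'=\bar z$ shows that roots exist for every $z\in Z$.

The root sets are closed intervals, so $t(z)$ is well defined. Suppose that $t(z)>t(z')+\eta$. Then either $t(z)>0$, and it is the smallest root for $z$, or $t(z')<0$, and it is the largest root for $z'$. Both contradict the preceding paragraph. By symmetry, $|t(z)-t(z')|\le\eta$, and (15) follows.

We turn to the contraction estimate. Consider two pairs $(y,y')$ satisfying

$$y'=R(Jqq^Ty'+JQy+c). \tag{16}$$

Consecutive iterates form such a pair, and so does $(\bar y,\bar y)$. Let $(d,d')$ be the difference of the two pairs. Since $q$ is a dominant singular vector, $(Jq)^TJQ=0$ and $\|JQ\|=\sigma$. Hence

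$$\|d'\|^2\le\|Jqq^Td'+JQd\|^2\le(q^Td')^2+\|JQd\|^2,$$

and so

$$\|Qd'\|\le\|JQd\|\le\sigma\|Qd\|. \tag{17}$$

By (16), $r(y^{(k)})=JQ(y^{(k-1)}-y^{(k)})$ for $k\ge1$. Applying (17) to consecutive steps gives

$$\|r(y^{(k+1)})\|\le\sigma\|Q(y^{(k+1)}-y^{(k)})\|\le\sigma\|JQ(y^{(k)}-y^{(k-1)})\|=\sigma\|r(y^{(k)})\|.$$

Finally, let $y^*=\Psi(\bar z)$. Applying (17) to $(\bar y,y^*)$ and $(\bar y,\bar y)$ gives $Qy^*=Q\bar y$. So $y^*=\Psi(JQy^*+c)$, and $y^*$ solves (10). By (15) and (17),

$$\|y^{(k)}-y^*\|\le L\|JQ(y^{(k-1)}-y^*)\|\le L\sigma^k\|y^{(0)}-y^*\|.$$

The choice of the root gives $|q^Ty^*|\le|q^T\bar y|$, and hence $\|y^*\|\le\|\bar y\|$. As the limit of the iteration, $y^*$ does not depend on $\bar y$. It therefore has least norm. □

The vectors $u$, $v$ and $q$ do not depend on $b$ and are computed once. The vectors $u$ and $(D-I)v$ are the right and left Perron vectors of $I-\omega(D-I)^{-1}M$. By (11), the power method finds them with convergence factor at most $\tau$.

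If $A-I$ is singular, which is the difficult case in [9], then $q=\Delta\phi$, and a graph search gives $\Delta$. Otherwise, the power method for $J^TJ$ gives $q$ with factor $(\sigma/\|J\|)^2$. When this factor is close to 1, deflation gains little, since direct iteration of (10) already contracts by $\|J\|$.

Approximate vectors are enough if we accept a small backward error.

**Theorem 10.** *Suppose $A-I\in H_s^+$, $0<\omega<1$ and $\varepsilon>0$. Form $\widetilde J$ and $\widetilde c$ with any positive diagonal matrix in place of $W$, and suppose that $\|\widetilde J-J\|\le\varepsilon$. Let $q$ be any unit vector with $\|\widetilde Jq\|\ge\|\widetilde J\|-\varepsilon$. Run (12) with this $q$, with $\widetilde c$, and with $J_\varepsilon=\widetilde J/(1+2\varepsilon)$. Then, for $k\ge1$,*

$$\|y^{(k)}-y_\varepsilon\|\le\sqrt{2+1/\varepsilon}\,\Bigl(\frac{1+\sigma_\varepsilon^2}{2}\Bigr)^{(k-1)/2}\|y^{(0)}-y_\varepsilon\|,$$

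*where $\sigma_\varepsilon=(\sigma+\varepsilon)/(1+2\varepsilon)\le\max\{\sigma,1/2\}$, and the limit satisfies*

$$\|y_\varepsilon-Ky_\varepsilon^--\widetilde Jy_\varepsilon-\widetilde c\|\le2\varepsilon\|y_\varepsilon\|.$$

*Proof.* We have $1-\|J_\varepsilon\|\ge\varepsilon/(1+2\varepsilon)$. So (13) has a unique root, and $y\mapsto R(J_\varepsilon y+\widetilde c)$ has a unique fixed point $y_\varepsilon$. The residual in the last display equals $-2\varepsilon J_\varepsilon y_\varepsilon$, which proves that bound.

Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $H=I-J_\varepsilon^TJ_\varepsilon$. Then $\lambda_1\ge\varepsilon/(1+2\varepsilon)$ and $\lambda_2\ge1-\sigma_\varepsilon^2$. The assumption on $q$ gives $1-\|J_\varepsilon q\|\le2(1-\|J_\varepsilon\|)$, and hence $q^THq\le2\lambda_1$.

Put $e^{(k)}=y^{(k)}-y_\varepsilon$ and $z=qq^Te^{(k)}+Qe^{(k-1)}$. From $\|e^{(k)}\|\le\|J_\varepsilon z\|$ we obtain

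$$\|Qe^{(k)}\|^2+z^THz\le\|Qe^{(k-1)}\|^2. \tag{18}$$

By eigenvalue interlacing, the compression of $H$ to a plane containing $q$ and $z$ has determinant at least $\lambda_1\lambda_2$. Therefore

$$(q^THq)(z^THz)\ge\lambda_1\lambda_2\|Qz\|^2,$$

so $z^THz\ge\frac12\lambda_2\|Qe^{(k-1)}\|^2$. Now (18) gives $\|Qe^{(k)}\|^2\le\frac12(1+\sigma_\varepsilon^2)\|Qe^{(k-1)}\|^2$. It also gives $\lambda_1\|e^{(k)}\|^2\le\lambda_1\|z\|^2\le\|Qe^{(k-1)}\|^2$. Together these prove the error bound. □

We close with two examples. The first compares the two iterations on dense matrices similar to those tested in [9].

**Example 2.** Fix $\beta\ge1$. Let $A=\Delta\langle A\rangle\Delta$, with $1\le|a_{ij}|\le\beta$ for $i\ne j$ and $a_{ii}=1+\sum_{j\ne i}|a_{ij}|$. Suppose that $x^*$ has one negative component and that the others are positive.

Take $u=\mathbf 1$ and $v^T\mathbf 1=1$. The equation $v^TM=0$ gives $1/(n\beta)\le v_j\le\beta/n$, so $v^T|F|u\ge(n-1)/(2\beta)$. By Theorem 7, the asymptotic factor of GGS for some initial vector is at least

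$$\exp\Bigl(-\frac{4\beta^2}{n(n-1)}\Bigr).$$

Now take $\omega=1-1/n$. The stochastic matrix $I-\omega(D-I)^{-1}M$ has entries in $[1/(n\beta),\,\beta/n]$. Its stationary probabilities $\phi_j^2$ are therefore at most $\beta/n$. It follows that $|J|-\beta^{-2}\phi\phi^T$ is nonnegative. This matrix has $\phi$ as a left and right eigenvector, so its norm is $1-\beta^{-2}$. Hence

$$\sigma=\tau\le1-\beta^{-2}.$$

For fixed $\beta$, GGS can thus need $\Omega(n^2)$ steps for each decimal digit. The deflated iteration needs $O(1)$ steps per digit, for every initial vector and every $b$ for which (1) is solvable.

The second example follows the lower bound method of Nemirovsky and Yudin [14]. It shows that the factor $\tau$ for singular $A-I$ cannot be improved, uniformly in $n$, within a broad class of methods.

**Example 3.** Fix $0<\tau<1$ and $k\ge1$, and let $n=2k+3$. Let $P$ be the cyclic shift, $(Px)_j=x_{j-1}$, and put

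$$A=2I-\tau P-\frac{1-\tau}{n}\mathbf 1\mathbf 1^T,\qquad x^*=(1,\tau,\ldots,\tau^{n-1})^T,\qquad b=(A-I)x^*.$$

For $\omega=1-(1-\tau)/n$ we have $J=2I-A$ and $\sigma_2(|J|)=\tau$. By Theorem 2, every solution is nonnegative and so has the form $x^*+t\mathbf 1$.

Consider any vector obtained from $b$ and $\mathbf 1$ by linear combinations with arbitrary coefficients, componentwise absolute values, and at most $k$ products with $A$ or $A^T$. The vector $b$ is constant outside its first component. Each product extends the set of exceptional components by at most one place in each cyclic direction. So components $k+2$ and $k+3$ of the resulting vector are equal, and its distance from every solution is at least

$$(1-\tau)\tau^{k+1}/\sqrt2.$$

The iteration (12) with $y^{(0)}=0$ belongs to this class, because here $W$ and $K$ are scalar matrices and $q=\mathbf 1/\sqrt n$. By (14), its error in $x$ after $k$ steps is at most $(1+\sqrt n)\,\tau^k/\sqrt{1-\tau^2}$. The upper and lower bounds have the same exponential factor $\tau^k$.
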